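\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Le}{\mathcal{L}^{e}}
\newcommand{\Lr}{\mathcal{L}^{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Mixture-of-Transformers Learn Fast with Normalized Steps:\\
A Correction and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Li, Wu, Lin, Liang and Shroff states that three-stage
training of a Mixture-of-Transformers (MoT) reaches loss $\epsilon$, with
specialized experts, after $\cO(\log(\epsilon^{-1}))$ steps of its last stage.
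We show that this theorem is false as stated, so it has no proof at full
strength: the constant-step gradient descent of that stage never attains the
rate. We then give short, self-contained proofs of two corrected statements.
First, if the last stage uses the normalized step of the first stage and the
routing noise is heavy-tailed, then on noisy data in high dimension the training
loss has the claimed rate for all step sizes, all stage lengths and any number of
experts. This proof needs no analysis of specialization or attention learning.
Second, under further explicit conditions, the rate holds for the population loss
and the experts in use specialize.
\end{abstract}

\section{Introduction}

Mixture-of-Experts (MoE) models send each input to one of several subnetworks.
Their training is hard to analyze because the router determines what each expert
sees, while the experts determine what the router learns.

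Li et al.~\cite{li} study the \textbf{Mixture-of-Transformers (MoT)} model, in
which every expert has its own attention layer and linear feed-forward network
(FFN). They train the FFNs by normalized gradient descent (GD) until epoch $T_1$,
the attention layers until epoch $T_2$, and the FFNs by plain GD afterwards. For
$N$ classes with classification signals $v_1,\dots,v_N$ and
$M=\Omega(N\log N)$ experts, their Theorem~1 makes two assertions.
\begin{itemize}
\item[(R)] \emph{Rate.} For every $\epsilon>0$, the expected loss stays below
$\epsilon$ from an epoch $T^*=T_2+\cO(\log(\epsilon^{-1}))$ onwards.
\item[(S)] \emph{Specialization.} The FFN of each expert has component
$\Omega(1)$ along one $v_n$ and $\cO(\sigma_0)$ along the others, where
$\sigma_0$ is the initialization scale.
\end{itemize}
The hyperparameters are fixed before $\epsilon$; in particular, \cite{li} notes
that $T_2$ does not depend on $\epsilon$.

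The proof in \cite{li} bounds the last-stage gradient from above and then uses
that bound from below, to conclude that the weights grow linearly. This step
cannot be repaired. We therefore do not prove the theorem as stated, and
establish the following instead.

\begin{itemize}
\item We \emph{disprove (R)} for every choice of hyperparameters, for both the
training loss and the test loss (Theorem~\ref{thm:false}).

\item We \emph{prove (R) for the training loss with a normalized last stage},
assuming heavy-tailed routing noise and linearly independent noise tokens
(Theorem~\ref{thm:rate}). One geometric fact about margins
(Proposition~\ref{prop:margin}) replaces the stage-by-stage estimates of
\cite{li}.

\item We \emph{prove (R) for the population loss together with (S) for the experts
in use}, in a more restrictive setting (Theorem~\ref{thm:spec}). The proof starts
from random weights and an untrained router, and compares training with a
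noiseless run whose form follows from sign symmetry.
\end{itemize}

\section{Related Works}

\textbf{Transformers.}
The three-stage schedule of \cite{li} follows Yang et al.~\cite{yang}, who treat a
two-headed transformer on a two-class mixture. Han and Ghoshdastidar~\cite{han}
analyze a similar schedule on unbounded inputs. We know of no other proof or
correction of the theorem in \cite{li}.

\textbf{Mixture-of-experts model.}
The data model, the noisy top-1 router and the normalized expert update appear in
Chen et al.~\cite{chen}, who prove specialization for experts with cubic
activations. We borrow two ideas from them, both also used in \cite{li}: the
initialization decides the specialization, and averaging over signs leaves only
the class signal in the gate gradient. Their experiments show that linear experts
need not specialize. Xu, Deng and Zeng~\cite{xu} prove exponential convergence of
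a joint router--expert flow under the square loss.

\textbf{Logistic loss on separable data.}
For one linear model on fixed data, constant-step GD is known to have loss of order
$1/t$ in general \cite{soudry,wu}. Normalized or adaptive steps are known to be
much faster \cite{nacson,axiotis,zhang}, as are very large steps chosen as a
function of $\epsilon$ \cite{gong}. Our diagnosis and our remedy both come from this
literature. The additional difficulty here is that the router reweights the
samples at every epoch, and the weights may tend to zero. Zhai et al.~\cite{zhai}
study the implicit bias of such reweighting. The norm recursion in
Theorem~\ref{thm:false} is Novikoff's perceptron argument \cite{novikoff}.
Proposition~\ref{prop:margin} applies the distance argument of the relaxation
method \cite{agmon,motzkin} to a moving polyhedron.

\section{System Model}

We use the model of \cite{li}, writing $Q$ for its merged key--query matrix
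$W_{KQ}$.

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and is the
operator norm for matrices. We put $a_+=\max(a,0)$ and
$\ell(u)=\log(1+e^{-u})$.

\subsection{Data Model}

Let $N\ge2$ and $L\ge3$. The class signals $\cC=\{c_n\}_{n\in[N]}$ and the
classification signals $\cV=\{v_n\}_{n\in[N]}$ together are orthonormal in $\R^d$.

\begin{definition}[$N$-mixture of classification]\label{def:data}
Draw independently two uniform signs $y,\zeta$, a uniform pair $n\ne n'$ in $[N]$,
and noise tokens $\xi_4,\dots,\xi_L\sim\mathcal N(0,\sigma_\xi^2I_d/d)$. The sample
has class $n$, label $y$ and token matrix
\[
X=[X_1,\dots,X_L]=[c_n,\ yv_n,\ \zeta v_{n'},\ \xi_4,\dots,\xi_L].
\]
\end{definition}

In \cite{li} the tokens are also shuffled. The model below is invariant under
shuffling, so we keep this order. Write $x=\sum_jX_j$. A training set consists of
$K$ independent samples $(X^{(k)},y^{(k)})$. We allow any $K$, including the choice
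$K=\Theta(N^2)$ of \cite{li}.

\subsection{Structure of the MoT Model}

The gate $\Theta=[\theta^{(1)},\dots,\theta^{(M)}]$ computes
$h_i=\ip{\theta^{(i)}}{x}$ and $\pi=\mathrm{softmax}(h)$. The router selects
$m=\arg\max_i\{h_i+r^{(i)}\}$. The law of the perturbations $r^{(i)}$ is left open
in \cite{li}; we take them i.i.d.\ with a density.

Expert $i$ has parameters $W^{(i)}\in\R^d$ and $Q^{(i)}\in\R^{d\times d}$. With the
score matrix $S=X^\top Q^{(i)}X$, token $j$ receives total attention
$A_j=\sum_l\mathrm{softmax}(S_{\cdot l})_j$, and the output is
$f_i(X)=\sum_jA_j\ip{W^{(i)}}{X_j}$. The margin is therefore
\begin{equation}\label{eq:margin}
u_i:=yf_i(X)=\ip{W^{(i)}}{z_i},\qquad z_i:=y\sum_jA_jX_j .
\end{equation}
Since $A_j>0$ and $\sum_jA_j=L$, both $\|z_i\|$ and $\|x\|$ are at most
$B(X):=L\max_j\|X_j\|$.

\section{Training of the MoT Model}

The expert loss and the router loss are
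\[
\Le=\E[\ell(u_m)],\qquad \Lr=\E[\ell(u_m\pi_m)],
\]
and $m$ is held fixed when they are differentiated. The algorithm in \cite{li} is
defined with sampled gradients and analyzed with expected ones. We distinguish
three meanings of the average $\E$:
\begin{itemize}
\item \emph{sampled}: over the training set, with one draw of $r$ per sample and
epoch;
\item \emph{routing-averaged}: over the training set and $r$;
\item \emph{population}: over Definition~\ref{def:data} and $r$.
\end{itemize}
A subscript $t$ denotes the value after epoch $t\le T$. The step sizes
$\eta,\eta_a,\eta_r$ are positive constants.

\textbf{Gating parameters.} The gate starts at $\Theta_0=0$ and takes the step
$-\eta_r\nabla_\Theta\Lr$ in every epoch.

\subsection{Three-stage Training for Transformer Experts}

The entries of $W_0^{(i)}$ and $Q_0^{(i)}$ are independent
$\mathcal N(0,\sigma_0^2/d)$ variables, with $\sigma_0>0$.

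\textbf{Stage I} ($1\le t\le T_1$). Each FFN takes the \emph{normalized} step
\begin{equation}\label{eq:ngd}
W^{(i)}\leftarrow W^{(i)}-\eta\,\nabla_{W^{(i)}}\Le\big/\|\nabla_{W^{(i)}}\Le\|,
\end{equation}
which is skipped if the gradient is zero.

\textbf{Stage II} ($T_1<t\le T_2$). Each attention layer takes the step
$Q^{(i)}\leftarrow Q^{(i)}-\eta_a\nabla_{Q^{(i)}}\Le$.

\textbf{Stage III} ($t>T_2$). In \cite{li}, each FFN takes the \emph{plain} step
\begin{equation}\label{eq:gd}
W^{(i)}\leftarrow W^{(i)}-\eta\,\nabla_{W^{(i)}}\Le .
\end{equation}
Our correction uses \eqref{eq:ngd} here instead.

\section{Theoretical Results}

We first rule out (R) for the plain step, then prove the two corrected statements,
and finally identify what the mixture contributes. In Theorems~\ref{thm:false}
and~\ref{thm:rate}, training continues indefinitely and the order of the updates
within an epoch is immaterial.

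\subsection{Learning Dynamic Analysis}

\begin{theorem}[Plain GD misses the logarithmic rate]\label{thm:false}
Let Stage III use \eqref{eq:gd}, with any of the three kinds of gradient. Let
$R=\max_i\|W^{(i)}_{T_2}\|$, and let $b$ be the larger of the training and
population means of $B(X)$. On every run, and however the samples are routed, the
training loss and the population loss at epoch $T_2+s$ are at least
\[
\tfrac12\exp\Big(-b\sqrt{R^2+(2\eta+\eta^2b^2)s}\Big).
\]
Hence expected loss $\epsilon$ requires $T^*-T_2=\Omega(\log^2(\epsilon^{-1}))$ as
$\epsilon\to0$, and \textup{(R)} is false.

With sampled or routing-averaged gradients, moreover, $\sum_t\Le_t=\infty$. For the
training loss, even $T^*-T_2=\cO(\epsilon^{-\alpha})$ thus fails for every
$\alpha\in(0,1)$.
\end{theorem}

Appendix~\ref{app:false} contains the proof. An exponentially small logistic loss
needs weights that grow linearly, but plain steps shrink with the loss. The appeal
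to strong convexity in \cite{li} does not help, since $\ell''(u)\to0$ as
$u\to\infty$.

Normalized steps keep their length. The next result shows that they raise all
margins linearly, provided each step favors samples of nearly smallest margin.

\begin{proposition}[Margin growth under reweighting]\label{prop:margin}
Let $z^1,\dots,z^K$ satisfy $\|z^k\|\le B$ and $\ip{w}{z^k}\ge\gamma>0$ for some
unit vector $w$. Put $\Gamma(W)=\min_k\ip{W}{z^k}$. Suppose
$W_{s+1}=W_s+\eta g_s/\|g_s\|$, where $g_s$ is a convex combination of the $z^k$
and
\begin{equation}\label{eq:slack}
\ip{W_s}{g_s}\le\Gamma(W_s)_++H_s
\end{equation}
for a nondecreasing sequence $H_s=o(s)$. Then $\Gamma(W_s)\ge\kappa s-o(s)$, where
$\kappa=\eta\gamma^2/(8B)$.
\end{proposition}

Appendix~\ref{app:margin} contains the proof. The starting point is arbitrary, so
we need not know what Stages I and II achieve. The router enters only through
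$H_s$, which is logarithmic in the smallest routing probability.

\begin{theorem}[Global convergence of the training loss]\label{thm:rate}
Let Stage III use \eqref{eq:ngd}, with routing-averaged gradients. Assume that
$L\ge4$, $\sigma_\xi>0$ and $d\ge2N+K(L-3)$. Assume also that
$\mathbb P(r^{(i)}>a)\ge ca^{-\beta}$ for some $c,\beta>0$ and all $a\ge1$, as holds
for Cauchy noise. Then for all $M,\sigma_0,\eta,\eta_a,\eta_r,T_1,T_2$, and almost
every training set and initialization, there is $\kappa>0$ such that
\[
\Le_{T_2+s}\le e^{-\kappa s+o(s)} .
\]
In particular, for every $\epsilon>0$ there is $T^*=T_2+\cO(\log(\epsilon^{-1}))$
with $\Le_t\le\epsilon$ for all $t\ge T^*$. The constants depend on the training
set, the initialization and the hyperparameters, but not on $\epsilon$.
\end{theorem}

Appendix~\ref{app:rate} contains the proof. It separates the training set using the
noise tokens, so it gives neither (S) nor a bound on the test loss. For those we
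impose four conditions.
\begin{itemize}
\item[(A1)] Training uses population gradients.
\item[(A2)] Each $W_0^{(i)}$ is projected onto the orthogonal complement of $\cC$.
\item[(A3)] In each epoch the gate moves first, and the experts use the new routing.
\item[(A4)] The perturbations have a fixed law scaled by $\tau_d>0$, where
$\tau_d=o(d^{-1/2})$.
\end{itemize}
The projection in (A2) needs no labels. Indeed, the span of $\cC$ is an eigenspace
of $\E[xx^\top]=(P_{\cC}+2P_{\cV})/N+(L-3)\sigma_\xi^2I_d/d$, where $P_{\cC}$ and
$P_{\cV}$ are the orthogonal projections onto the two signal spans. Under
(A1)--(A4), asymptotic notation refers to $d\to\infty$ with
$N,M,L,\sigma_0,\sigma_\xi$, the step sizes and $1\le T_1\le T_2\le T$ fixed.

\begin{proposition}[Routing after one step]\label{prop:router}
Assume \textup{(A1)--(A4)}, and let $i(n)=\arg\max_i\ip{W_0^{(i)}}{v_n}$. With
probability at least $1-N^2/(2M)-o(1)$ over the initialization, the experts
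$i(1),\dots,i(N)$ are distinct, $\|\Theta_1\|=o(1)$, and $\Theta_1$ routes a
$1-o(1)$ fraction of each class $n$ to $i(n)$.
\end{proposition}

Appendix~\ref{app:router} contains the proof. Its formula \eqref{eq:first} also
explains (A2). Without the projection, the first routing would depend on the label
and the distractor as strongly as on the class.

\begin{definition}[Noiseless run]
Given distinct $i(1),\dots,i(N)$, the noiseless run $(\bar\Theta,\bar W,\bar Q)$
starts with all parameters zero and follows the same updates under \textup{(A1)} and
\textup{(A3)}, with every noise token replaced by $0$ and class $n$ always sent to
$i(n)$.
\end{definition}

This run stays in the span of the signals and does not depend on $d$. Let $a_t$ be
$\eta$ times the number of epochs up to $t$ that use \eqref{eq:ngd}.

\begin{proposition}[Specialization in the noiseless run]\label{prop:ref}
With either rule in Stage III, $\bar W_t^{(i(n))}=\bar a_tv_n$ for some
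$\bar a_t\ge a_t$, the FFN gradient of expert $i(n)$ is never zero, and every sample
has margin at least $a_t$. For $t\ge2$, the gate $\bar\Theta_t$ gives $i(n)$ the
strictly largest output on class $n$.
\end{proposition}

Appendix~\ref{app:ref} contains the proof. The last assertion says that the trained
gate itself chooses the routing we imposed. This lets the true run follow the
noiseless one through all three stages.

\begin{theorem}[Population loss and specialization]\label{thm:spec}
Assume \textup{(A1)--(A4)} and let Stage III use \eqref{eq:ngd}. Fix
$\epsilon\in(0,1]$ and put $T^*=T_2+\lceil\eta^{-1}\log(4/\epsilon)\rceil$. With
probability at least $1-N^2/(2M)-o(1)$, for all $T^*\le t\le T$ and $n\in[N]$,
\[
\Le_t\le\epsilon,\qquad \ip{W_t^{(i(n))}}{v_n}\ge1,\qquad
|\ip{W_t^{(i(n))}}{\mu}|\le\sigma_0\quad\text{for }\mu\in(\cC\cup\cV)\setminus\{v_n\},
\]
and at least a $1-\epsilon$ fraction of class $n$ is routed to $i(n)$. The same
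holds for the plain rule \eqref{eq:gd}, with $T^*=T_2$, if
$T_1\ge\eta^{-1}\log(4/\epsilon)$.
\end{theorem}

Appendix~\ref{app:spec} contains the proof. The last sentence is consistent with
Theorem~\ref{thm:false}, because $T_1$ and $d$ now depend on $\epsilon$. One may
thus keep the plain Stage III if the logarithmically many steps are spent in
Stage~I.

\subsection{Benefit Characterization of MoT}

\textbf{Effect of the step rule.} Theorems~\ref{thm:false} and~\ref{thm:rate} hold
for every $M$, including $M=1$, and also when $T_2=T_1$, so that attention is never
trained. In the setting of Theorem~\ref{thm:rate}, the step rule alone decides
whether the training loss has the logarithmic rate.

\textbf{Effect of the mixture.} The benefit of routing appears in the population
loss. Any predictor that sums a single function over the tokens has test error at
least $1/8$ on this distribution \cite[Theorem~4.1]{chen}. This includes one expert
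with uniform attention. In Theorem~\ref{thm:spec} the mixture reaches any
prescribed loss.

\section{Conclusions and Limitations}

The main theorem of \cite{li} is false for its own algorithm, and normalized steps
recover the rate with short proofs. Neither corrected statement has the full scope
of the original claim. Theorem~\ref{thm:rate} concerns the training loss, assumes
heavy-tailed routing noise and high dimension, and has instance-dependent
constants. Theorem~\ref{thm:spec} needs (A1)--(A4), needs $M\gg N^2$ for high
probability, and covers only the $N$ experts in use. It also takes $d$ large after
$\epsilon$ and $T$ are fixed, with no explicit threshold. Both use averaged
gradients. We do not settle whether (S) holds with the original initialization and
$M=\Theta(N\log N)$.

\appendix
\begin{center}{\Large\textsc{Appendix}}\end{center}

\section{Preliminary Lemmas}

The function $\ell$ is convex and decreasing. It satisfies $\ell(u)\le e^{-u}$ for
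all $u$, $\ell(u)\ge e^{-u}/2$ for $u\ge0$, and
$|\ell'(u)|=(1+e^u)^{-1}\le\min\{1,\ell(u)\}$. The function
$\psi(u):=u|\ell'(u)|$ satisfies
\[
\psi(u)\le1,\qquad|\psi(u)|\le|u|,\qquad|\psi(u)-u/2|\le u^2/4 .
\]

\begin{lemma}[Gradients]\label{lem:grad}
For each kind of average,
\begin{align}
-\nabla_{W^{(i)}}\Le&=\E\big[\one\{m=i\}\,|\ell'(u_i)|\,z_i\big],\label{eq:gW}\\
-\nabla_{Q^{(i)}}\Le&=\sum_{j,l}\E\Big[\one\{m=i\}\,|\ell'(u_i)|\,
\frac{\partial u_i}{\partial S_{jl}}\,X_jX_l^\top\Big],\label{eq:gQ}\\
-\nabla_{\theta^{(i)}}\Lr&=\E\big[\psi(u_m\pi_m)\,(\one\{m=i\}-\pi_i)\,x\big].
\label{eq:gT}
\end{align}
\end{lemma}
\begin{proof}
Apply the chain rule with \eqref{eq:margin}, $S_{jl}=X_j^\top Q^{(i)}X_l$ and
$\partial\pi_m/\partial h_i=\pi_m(\one\{m=i\}-\pi_i)$.
\end{proof}

The next lemma is used only under (A1)--(A4).

\begin{lemma}[Averaging over tokens]\label{lem:avg}
For the population average and any scalar random variable $\alpha$, the norms of
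$\E[\alpha X_j]$ and $\E[\alpha X_jX_l^\top]$ are $\cO(\|\alpha\|_{L^2})$. They are
$\cO(d^{-1/2}\|\alpha\|_{L^2})$ if one of the displayed tokens is a noise token.
\end{lemma}
\begin{proof}
For a unit vector $e$, the $L^4$ norm of $\ip{e}{X_j}$ is at most $1$ if $j\le3$,
and is $\cO(d^{-1/2})$ otherwise. Test against unit vectors and apply H\"older's
inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

Let $G$ be the vector in \eqref{eq:gW}. Then $\|G\|\le b$ and
$\ip{W^{(i)}}{G}=\E[\one\{m=i\}\psi(u_i)]\le1$. Each plain step therefore raises
$\|W^{(i)}\|^2$ by at most $2\eta+\eta^2b^2$, so
\[
\|W^{(i)}_{T_2+s}\|\le R_s:=\sqrt{R^2+(2\eta+\eta^2b^2)s}.
\]
A sample has margin at most $R_sB(X)$ at every expert. By Jensen's inequality, both
losses are at least $\ell(bR_s)\ge\frac12e^{-bR_s}$. Since $R$ and $b$ are finite,
they lie below some constant with probability at least $1/2$. The expected loss is
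thus at least $\frac14e^{-C\sqrt s}$ for a constant $C$ and all $s\ge1$. This gives
the bound on $T^*$.

For the last part, let $B=\max_kB(X^{(k)})$. Since $|\ell'|\le\ell$, we have
$\|G\|\le B\Le$. If $\sum_t\Le_t$ were finite, all weights would stay in a ball of
some radius $R'$. Then $\Le_t\ge\ell(BR')>0$ for all $t$, a contradiction. Finally,
$T^*-T_2=\cO(\epsilon^{-\alpha})$ would make the expected loss $\cO(s^{-1/\alpha})$,
which is summable. \qed

\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

By enlarging $H_s$, assume $H_s\ge\eta B$. Since $H_s=o(s)$, we can choose
$\lambda_0\ge|\Gamma(W_0)|$ so that $\lambda_s:=\lambda_0+\kappa s\ge3H_s$ for all
$s$. Let $V_s$ be the point of the polyhedron $\{\Gamma\ge\lambda_s\}$ nearest to
$W_s$, and let $D_s=\|W_s-V_s\|$. Moving a distance $a$ along $w$ raises $\Gamma$ by
at least $\gamma a$. Hence the polyhedron is nonempty, and
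\begin{equation}\label{eq:dist}
\gamma D_s\le(\lambda_s-\Gamma(W_s))_+,\qquad
D_{s+1}\le\|W_{s+1}-V_s\|+\kappa/\gamma .
\end{equation}
We show by induction that
\begin{equation}\label{eq:inv}
\gamma D_s\le\max\{2\lambda_0,6H_s\}.
\end{equation}
For $s=0$ this follows from \eqref{eq:dist}. Assume it for $s$, and note that it
gives $\lambda_s\ge\gamma D_s/2$.

If $\gamma D_s\le4H_s$, then $\gamma D_{s+1}\le\gamma D_s+\gamma\eta+\kappa\le6H_s$,
because $\kappa\le\gamma\eta\le B\eta\le H_s$.

If $\gamma D_s>4H_s$, we use $\ip{V_s}{g_s}\ge\lambda_s$, \eqref{eq:slack} and
\eqref{eq:dist} to get
\[
\ip{V_s-W_s}{g_s}\ge\min\{\lambda_s-\Gamma(W_s),\lambda_s\}-H_s
\ge\gamma D_s/2-H_s\ge\gamma D_s/4 .
\]
Since $\|g_s\|\le B$ and $\eta\le H_s/B\le\gamma D_s/(4B)$,
\[
\|W_{s+1}-V_s\|^2\le D_s^2-\frac{\eta\gamma D_s}{2B}+\eta^2
\le D_s^2-\frac{2\kappa}{\gamma}D_s\le\Big(D_s-\frac\kappa\gamma\Big)^2 .
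\]
As $D_s>4\eta>\kappa/\gamma$, \eqref{eq:dist} gives $D_{s+1}\le D_s$.

This proves \eqref{eq:inv}, so $D_s=o(s)$. The function $\Gamma$ is $B$-Lipschitz,
whence $\Gamma(W_s)\ge\lambda_s-BD_s\ge\kappa s-o(s)$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Fix an expert $i$ and write $W_s=W^{(i)}_{T_2+s}$. Let $z^k$ be its vector $z_i$ on
sample $k$. These vectors are constant during Stage III and have norm at most
$B=\max_kB(X^{(k)})$. We check the hypotheses of Proposition~\ref{prop:margin}.

\emph{Separability.} Almost surely, the $2N$ signals and the $K(L-3)$ noise tokens
are linearly independent. Some vector $w$ is therefore orthogonal to all signals
and has inner product $y^{(k)}$ with every noise token of sample $k$. Then
$\ip{w}{z^k}=\sum_{j\ge4}A_j>0$ for each $k$. Normalizing $w$ gives a margin
$\gamma>0$.

\emph{Routing probabilities.} Normalized steps give all FFNs norm $\cO(1+s)$. By
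\eqref{eq:gT} and $|\psi(u)|\le|u|$, the gate steps have norm $\cO(1+s)$, so
$\|h\|_\infty=\cO((1+s)^2)$ on the training set. Fix $a\ge1$ with
$\mathbb P(r^{(i)}<a)\ge1/2$. Expert $i$ is selected whenever
$r^{(i)}>a+2\|h\|_\infty$ and all other perturbations are below $a$. It thus
receives sample $k$ with probability $p_k\ge\rho_s:=c'(1+s)^{-2\beta}$, for a
constant $c'>0$.

\emph{The step direction.} Put $u^k=\ip{W_s}{z^k}$. By \eqref{eq:gW}, the step has
direction $g_s=\sum_kq_kz^k$, where
\[
q_k=\frac1Z\,\frac{p_k}{1+e^{u^k}},\qquad
Z=\sum_k\frac{p_k}{1+e^{u^k}}\ge\frac{\rho_s}{1+e^{\Gamma(W_s)}} .
\]
Jensen's inequality gives
\[
e^{\ip{W_s}{g_s}}\le\sum_kq_ke^{u^k}\le\frac KZ
\le\frac{2K}{\rho_s}\,e^{\Gamma(W_s)_+}.
\]
So \eqref{eq:slack} holds with $H_s=\log(2K/\rho_s)=o(s)$.

Apply Proposition~\ref{prop:margin} to each expert and take the smallest $\kappa$.
Every sample then has margin at least $\kappa s-o(s)$ at every expert. The bound
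$\ell(u)\le e^{-u}$ finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:router}}\label{app:router}

\emph{The initialization.} The numbers
$g_{in}=\sqrt d\,\ip{W_0^{(i)}}{v_n}/\sigma_0$ are independent standard Gaussians
for every $d$. The maximizers $i(n)$ are thus almost surely unique, independent and
uniform on $[M]$. They are distinct with probability at least $1-N^2/(2M)$.
Condition on such an array $g$. With probability $1-o(1)$, for all $i,j,l$,
\begin{equation}\label{eq:init}
\|W_0^{(i)}\|\le2\sigma_0,\qquad \E\big[(X_j^\top Q_0^{(i)}X_l)^2\big]\le d^{-1/2}.
\end{equation}
The first bound is the law of large numbers. The second is Markov's inequality,
since its left side has mean $\cO(1/d)$ over $Q_0^{(i)}$.

Here and in Appendix~\ref{app:spec}, we fix an arbitrary sequence of
initializations, indexed by $d$, with this $g$ and satisfying \eqref{eq:init}. Limits
that hold along every such sequence are uniform over these initializations, and
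Fatou's lemma then removes the conditioning on $g$. Convergence in probability and
in $L^p$ now refers to a fresh draw of $(X,y,r)$. In this sense, the initial scores
tend to $0$, and $\ip{W_0^{(i)}}{X_j}=\cO(d^{-1/2})$ in $L^4$.

\emph{The first step.} At $\Theta_0=0$ we have $\pi_i=1/M$, and $m$ is uniform and
independent of the sample. By \eqref{eq:gT},
\[
\theta_1^{(i)}=\frac{\eta_r}{M}\Big(\phi_i-\frac1M\sum_{i'}\phi_{i'}\Big),
\qquad\phi_i:=\E[\psi(u_i/M)\,x].
\]
The $A_j$ are bounded and tend to $1$ in probability. Together with
$|\psi(u)-u/2|\le u^2/4$, this gives
$\psi(u_i/M)=y\ip{W_0^{(i)}}{x}/(2M)+o(d^{-1/2})$ in $L^2$. Averaging over the
signs and the noise gives
$\E[yxx^\top]=\frac1N\sum_n(c_nv_n^\top+v_nc_n^\top)$. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:first}
\phi_i=\frac1{2MN}\sum_n\Big(\ip{W_0^{(i)}}{v_n}\,c_n+\ip{W_0^{(i)}}{c_n}\,v_n\Big)
+o(d^{-1/2}).
\end{equation}
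Hence $\|\Theta_1\|=o(1)$. By (A2) the $v_n$ terms vanish, so on class $n$,
\[
\sqrt d\,(h_i-h_{i'})\to\frac{\eta_r\sigma_0}{2M^2N}(g_{in}-g_{i'n})
\quad\text{in probability}.
\]
By (A4), $\sqrt d\,r^{(i)}\to0$ in probability. The router therefore selects $i(n)$
with probability $1-o(1)$. \qed

\section{Proof of Proposition~\ref{prop:ref}}\label{app:ref}

We omit the bars and show that every step preserves the following properties, which
hold at the start.
\begin{itemize}
\item[(a)] $W^{(i(n))}=av_n$ with $a\ge0$.
\item[(b)] $Q^{(i(n))}=\sum_{\mu\in\cC\cup\cV}q_\mu\mu\mu^\top$, with $q_{v_n}\ge0$
and all other $q_\mu\le0$.
\item[(c)] Every $\theta^{(i)}$ lies in the span of $\cC$.
\end{itemize}
Fix $n$ and $n'$. By (b), the score matrix $S$ is diagonal and does not depend on
$y,\zeta$. Token $2$ has a maximal score in every column, so $A_2\ge L\cdot\frac1L=1$.
By (a), the margin is $u=aA_2\ge a$. By (c), $\pi$ does not depend on $y,\zeta$
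either. We now average each formula of Lemma~\ref{lem:grad} over these two signs.

\emph{FFN.} The vector $z=yA_1c_n+A_2v_n+y\zeta A_3v_{n'}$ averages to $A_2v_n$. So
\eqref{eq:gW} is a positive multiple of $v_n$. A normalized step adds exactly
$\eta$ to $a$, and a plain step increases $a$.

\emph{Attention.} For distinct $j,l\le3$, the matrix $X_jX_l^\top$ carries a factor
$y$, $\zeta$ or $y\zeta$ and averages to zero. The remaining terms of \eqref{eq:gQ}
preserve (b), because $A_2$ increases with $S_{22}$ and decreases with $S_{11}$ and
$S_{33}$.

\emph{Gate.} The vector $x$ averages to $c_n$. So class $n$ adds
$\omega(\one\{i=i(n)\}-\pi_i)c_n$ to $\theta^{(i)}$, where $\omega\ge0$, and
$\omega>0$ if $a>0$. This preserves (c). We have $a\ge\eta$ after the first epoch.
From epoch $2$ on, therefore, $\ip{\theta^{(i)}}{c_n}$ is positive for $i=i(n)$ and
negative otherwise. \qed

\section{Proof of Theorem~\ref{thm:spec}}\label{app:spec}

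Fix a sequence of initializations as in Appendix~\ref{app:router}. An FFN step has
length at most $\eta\max\{1,\E B(X)\}$, so all $M$ experts satisfy
$\|W_t^{(i)}\|=\cO(1)$ for $t\le T$. We prove by induction over the finitely many
updates that, in norm,
\begin{equation}\label{eq:track}
\Theta=\bar\Theta+o(1),\qquad
W^{(i)}=W_0^{(i)}+\bar W^{(i)}+o(1),\qquad
Q^{(i)}=Q_0^{(i)}+\bar Q^{(i)}+o(1)
\end{equation}
for $i\in\{i(1),\dots,i(N)\}$, and that class $n$ is routed to $i(n)$ with
probability $1-o(1)$. Appendix~\ref{app:router} gives this after the first gate
step, where $\bar\Theta_1=0$.

Assume it before some later update, and couple the two runs through
$(n,n',y,\zeta)$. The contributions of $W_0^{(i)}$ to $\ip{W^{(i)}}{X_j}$ and of
$Q_0^{(i)}$ to $S_{jl}$ tend to zero in probability. So do the projections of the
noise tokens onto the span of the signals. Token norms are bounded in probability.
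Hence \eqref{eq:track} shows that $h$, and $\ip{W^{(i)}}{X_j}$ and $S$ for the
experts in \eqref{eq:track}, converge in probability to their noiseless values.

By Lemma~\ref{lem:grad}, each gradient is a finite sum of terms $\E[\alpha X_j]$ or
$\E[\alpha X_jX_l^\top]$. On the event $m=i(n)$, each coefficient $\alpha$ is a
continuous function of the quantities just listed. It therefore converges in
probability to its noiseless value. Also
$|\alpha|\le C(1+\max_{i\in[M],j}|\ip{W^{(i)}}{X_j}|)$ for a constant $C$ depending
only on $L$. This bound is $\cO(1)$ in $L^4$, so the convergence holds in $L^2$.

By Lemma~\ref{lem:avg}, the terms with a noise token are $o(1)$, and the other terms
differ from their noiseless versions by $o(1)$. The two gradients thus differ by
$o(1)$. So do the normalized FFN gradients, since the noiseless one is nonzero and
independent of $d$. This preserves \eqref{eq:track}. The routing statement is
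preserved by the strict gap in Proposition~\ref{prop:ref}, because
$r^{(i)}\to0$ in probability. The induction is complete.

The same argument applied to $\ell(u_m)\le1+|u_m|$ shows that the loss converges to
its noiseless value. Proposition~\ref{prop:ref} and \eqref{eq:track} now give, for
$1\le t\le T$ and every signal $\mu\ne v_n$,
\[
\Le_t\le e^{-a_t}+o(1),\qquad
\ip{W_t^{(i(n))}}{v_n}\ge a_t-o(1),\qquad
\ip{W_t^{(i(n))}}{\mu}=o(1).
\]
In both cases of the theorem, $a_t\ge\log(4/\epsilon)>1$ for $t\ge T^*$. All the
stated bounds follow for large $d$. \qed

\end{document}
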